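\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{proposition*}{Proposition}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}

\title{Recovering the core variables in principal components analysis: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short proof of the theorem of Gimenez and Giussani on the strong consistency of the blinding procedure, a method for selecting the variables that best explain the leading principal components. The proof rests on one inequality for standard deviations and one extraction of a subsequence. It uses no perturbation or consistency theorem for eigenvectors, and it remains valid under weaker assumptions. Three examples describe the scope of the result.
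\end{abstract}

\section{Introduction}

Principal components analysis (PCA) summarizes a random vector by a few linear combinations of its coordinates. These combinations usually involve every coordinate, so it is natural to ask which variables account for them. Our aim is to give an elementary proof that one answer to this question, the blinding procedure, is strongly consistent.

Several other answers are available. \citet{M84} selected variables by optimality criteria modelled on those of PCA. \citet{JTU03} and \citet{ZHT06} used $\ell^1$ constraints and penalties to obtain components with few nonzero loadings.

\citet{FJS08} introduced blinding for clustering and classification: a discarded variable is replaced by its mean, or by its conditional mean given the retained variables. \citet{GG18} carried the second version over to PCA and proved the theorem considered here. Their proof has three parts. It compares three covariance matrices entry by entry, in four cases, by expansions and repeated use of the Cauchy--Schwarz inequality. It then obtains convergence of the eigenvectors from \citet{DPR82}. Finally, a proposition based on gaps between the values of the objective functions transfers this convergence to the minimizers.

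\citet{FGS16a} studied blinding for functional data. Their PCA criterion is a different one, based on scores, and their proof also quotes the consistency of sample eigenvectors. \citet{FGS16b} proposed a general procedure for parametric multivariate problems, including PCA. We have seen only the abstract of that article. The proof we compare with is the one in the arXiv version of \citet{GG18}, and we know of no simpler earlier proof.

Our argument differs in two ways. First, we compare standard deviations instead of covariances. A standard deviation is a distance to a line, so one triangle inequality replaces the four cases, the expansions and the control of the sample means. Second, we consider a subset that is selected infinitely often and pass to the limit, along one subsequence, in both the diagonalization and the minimizing inequality. This replaces the eigenvector theorem and the gap argument together.

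The ingredients are classical. The auxiliary sample built from the true regression functions is taken from \citet{GG18}. Extracting a convergent sequence of orthogonal matrices is the selection principle of matrix analysis, a standard route to spectral continuity \citep[Chapter~2]{HJ13}. Passing to the limit in a minimizing inequality is the usual argument for the maximum theorem of \citet{B63}. Our contribution is to combine them into a complete proof of a few paragraphs.

Section 2 defines the procedure and states the theorem. Section 3 contains the examples, and Section 4 concludes. The proof is in the Appendix and does not depend on the examples.

\section{The method: Definitions and properties}

We describe the procedure of \citet{GG18}, first for a distribution and then for a sample.

\subsection{Population version}

Let $\bX=(X[1],\ldots,X[p])'$ be a random vector with finite second moment, and put $F=\{1,\ldots,p\}$. For $I\subset F$, write $\bX[I]=(X[i])_{i\in I}$. For $i\notin I$, let $g^i(z)=\mathbb E(X[i]\mid \bX[I]=z)$; the dependence of $g^i$ on $I$ is not shown. The blinded vector $\bY^I$ has coordinates
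\[
Y^I[i]=\begin{cases}X[i]&\text{if } i\in I,\\ g^i(\bX[I])&\text{if } i\notin I.\end{cases}
\]
Thus $\bY^I=\mathbb E(\bX\mid\bX[I])$ has finite second moment, and $\bY^F=\bX$. Let $\Sigma(I)$ be the covariance matrix of $\bY^I$. Fix $1\le d,q\le p$, let $\cI_d$ be the family of subsets of $F$ with $d$ elements, and put $\cJ=\cI_d\cup\{F\}$.

\medskip
\noindent\textbf{Assumption H1.} For each $I\in\cJ$, the vector $\bY^I$ has finite second moment, and $\Sigma(I)$ is positive definite with $p$ distinct eigenvalues.
\medskip

By a \emph{frame} of a symmetric matrix $A$ we mean an orthogonal matrix $Q$ such that $Q'AQ$ is diagonal with nonincreasing diagonal entries. Frames exist by the spectral theorem. Fix a frame of each $\Sigma(I)$. Its columns $\alpha^1(I),\ldots,\alpha^p(I)$ are the principal components of $\bY^I$. If the $k$-th eigenvalue is simple, the $k$-th column of every frame of $\Sigma(I)$ is $\pm\alpha^k(I)$.

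\medskip
\noindent\textbf{Local approach.} The objective function for the $k$-th component is
\begin{equation}\label{local}
h^k(I)=\rho\bigl(\alpha^k(F),\alpha^k(I)\bigr),\qquad \rho(a,b)=\|a-b\|^2 .
\end{equation}
Its minimizers in $\cI_d$ form the family $\cI_{k,0}$.

\medskip
\noindent\textbf{Global approach.} For weights $p_1,\ldots,p_q\ge0$ with sum one, the objective function is
\begin{equation}\label{global}
h(I)=\sum_{k=1}^q p_k\,h^k(I).
\end{equation}
Its minimizers in $\cI_d$ form the family $\tilde\cI_{q,0}$.

\subsection{Empirical version. Consistency of the selected subset}

Let $\bX_1,\bX_2,\ldots$ be independent copies of $\bX$, and let $g_n^i$ be an estimate of $g^i$ based on the first $n$ of them.

\medskip
\noindent\textbf{Assumption H2.} For each $I\in\cI_d$ and $i\notin I$, $\sup_z|g_n^i(z)-g^i(z)|\to0$ almost surely.
\medskip

The blinded observations $\bY_1^I,\ldots,\bY_n^I$, which also depend on $n$, are given by
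\begin{equation}\label{blinded}
Y_j^I[i]=\begin{cases}X_j[i]&\text{if } i\in I,\\ g_n^i(\bX_j[I])&\text{if } i\notin I.\end{cases}
\end{equation}
Let $\hat\Sigma_n(I)$ be their covariance matrix, with divisor $n$. Let $Q_n(I)$ be a frame of $\hat\Sigma_n(I)$, with columns $\hat\alpha_n^k(I)$. Substituting $\hat\alpha_n^k$ for $\alpha^k$ in \eqref{local} and \eqref{global} defines $\hat h_n^k$ and $\hat h_n$. Let $\hat I_{kn}$ and $\hat I_n$ be any minimizers of these functions in $\cI_d$.

A principal component is determined only up to sign, so a convention is needed (Example 1). We leave the population signs arbitrary and orient the sample components so that, for all large $n$,
\begin{equation}\label{sign}
\hat\alpha_n^k(I)'\alpha^k(I)\ge0,\qquad I\in\cJ,\quad k\le q.
\end{equation}
This is implicit in \citet{GG18}, where the convergence $\hat\alpha_n^k(I)\to\alpha^k(I)$ is used. In practice one may compare axes instead, by taking $\rho(a,b)=\min\{\|a-b\|^2,\|a+b\|^2\}$. The signs then have no effect on the objective functions, and \eqref{sign} is no restriction. The theorem covers both choices, since only the continuity of $\rho$ is used.

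\begin{thm}[\citealp{GG18}]\label{main}
Assume H1 and H2. With probability one there is an $n_0=n_0(\omega)$ such that, for all $n>n_0$ and every choice of the empirical minimizers,
\[
\hat I_{kn}\in\cI_{k,0}\quad(k=1,\ldots,q)\qquad\text{and}\qquad \hat I_n\in\tilde\cI_{q,0}.
\]
\end{thm}

\begin{proof}
See the Appendix.
\end{proof}

\noindent\textbf{Remark.} The proof uses less than H1 and H2. Let $\bZ_j^I$ be defined by \eqref{blinded} with $g^i$ in place of $g_n^i$, and put
\begin{equation}\label{error}
\varepsilon_n(I)=\Bigl(\frac1n\sum_{j=1}^n\|\bY_j^I-\bZ_j^I\|^2\Bigr)^{1/2}.
\end{equation}
It is enough that $\mathbb E\|\bX\|^2<\infty$ and that, for each $I\in\cJ$, the $q$ largest eigenvalues of $\Sigma(I)$ are simple and $\varepsilon_n(I)\to0$ almost surely.

\section{Some examples}

The first two examples explain the form of the statement. The third applies the Remark.

\subsection{Example 1}

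The signs cannot be left unrestricted when $\rho(a,b)=\|a-b\|^2$. Let $d<p$ and take any $J\in\cI_d$. Orient the blinded components so that $\hat\alpha_n^k(F)'\hat\alpha_n^k(I)$ is nonnegative for $I=J$ and nonpositive for every other $I\in\cI_d$. Then $\hat h_n^k(J)\le2\le\hat h_n^k(I)$ for $I\ne J$. So $J$ is an empirical minimizer for every $n$, whether or not it is optimal.

\subsection{Example 2}

When the optimal subset is unique, Theorem \ref{main} shows that the selected subset is ultimately constant. When there are ties, this can fail. Let $p=2$ and $d=k=1$, compare axes, and let $\bX$ be uniform on the four points $\pm(2,1)$, $\pm(1,2)$. Each coordinate determines the other, so $\bY^{\{1\}}=\bY^{\{2\}}=\bX$ and both subsets are optimal. The eigenvalues are $9/2$ and $1/2$, so H1 holds.

Set the regression functions to zero off the support. For odd $n$, take $g_n^2=g^2$ and $g_n^1=(1+1/n)g^1$. For even $n$, exchange the roles of the two indices. Then H2 holds, and the subset with the exact estimate has $\hat h_n^1=0$.

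Write $a,c$ for the two sample variances of $\bX$ and $b$ for the sample covariance. Almost surely, all three are positive for large $n$. The first component $(\cos\theta,\sin\theta)'$ then satisfies $\cot2\theta=(a-c)/(2b)$. Multiplying one coordinate by $t>1$ changes this ratio to $(ta-c/t)/(2b)$ or to $(a/t-tc)/(2b)$, and so changes the axis. Hence the other subset has $\hat h_n^1>0$. The empirical minimizer is ultimately unique and alternates between $\{1\}$ and $\{2\}$.

\subsection{Example 3}

Let $\bX$ be a nondegenerate Gaussian vector and let $d<p$. Then $\bY^I=b+B\bX[I]$ for some vector $b$ and matrix $B$, so $\Sigma(I)$ is singular and H1 fails, as \citet{GG18} observe. Estimate $b$ and $B$ by least squares. The estimates are continuous functions of the sample moments near their limits, so the strong law gives
\[
\varepsilon_n(I)\le\|\hat b_n-b\|+\|\hat B_n-B\|\Bigl(\frac1n\sum_{j=1}^n\|\bX_j[I]\|^2\Bigr)^{1/2}\to0\quad\text{a.s.}
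\]
By the Remark, the conclusion of Theorem \ref{main} holds whenever the $q$ largest eigenvalues of each $\Sigma(I)$, $I\in\cJ$, are simple.

\section{Conclusions}

The consistency of the blinding procedure, in its local and global forms, follows from the strong law of large numbers and two elementary facts. The standard deviation is a Lipschitz function of the data, and a limit of frames is a frame of the limit. The same proof allows singular covariance matrices, and regression estimates that are consistent only in mean square over the sample.

\appendix
\section*{Appendix: Proof of Theorem \ref{main}}

We begin with the deterministic step, for a fixed realization of the sample.

\begin{proposition*}
Suppose that, for each $I\in\cJ$, the $q$ largest eigenvalues of $\Sigma(I)$ are simple and $\hat\Sigma_n(I)\to\Sigma(I)$. If $J\in\cI_d$ minimizes $\hat h_n$ for infinitely many $n$, then $J$ minimizes $h$.
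\end{proposition*}

\begin{proof}
The orthogonal matrices form a compact set and $\cJ$ is finite. So, among these $n$, there is a subsequence along which $Q_n(I)$ converges to an orthogonal matrix $Q(I)$ for every $I\in\cJ$. We take all limits along it. The matrix
\[
Q(I)'\,\Sigma(I)\,Q(I)=\lim Q_n(I)'\,\hat\Sigma_n(I)\,Q_n(I)
\]
is diagonal with nonincreasing diagonal entries, because each matrix on the right is. Thus $Q(I)$ is a frame of $\Sigma(I)$. For $k\le q$, its $k$-th column $\lim\hat\alpha_n^k(I)$ is therefore $\pm\alpha^k(I)$, and \eqref{sign} excludes the minus sign. Since $\rho$ is continuous,
\[
h(J)=\lim\hat h_n(J)\le\lim\hat h_n(I)=h(I)\qquad\text{for all } I\in\cI_d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It suffices to treat $\hat I_n$, since each of the $q$ local statements is the case in which one weight equals $1$.

Fix $I\in\cJ$, and let $\bZ_j^I$ and $\varepsilon_n(I)$ be as in \eqref{error}. The $\bZ_j^I$ are independent copies of $\bY^I$. Let $S_n$ be the covariance matrix, with divisor $n$, of the first $n$ of them. By the strong law for their first and second moments, and by H2, almost surely
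\[
S_n\to\Sigma(I)\qquad\text{and}\qquad
\varepsilon_n(I)^2\le\sum_{i\notin I}\sup_z|g_n^i(z)-g^i(z)|^2\to0 .
\]

Give $\mathbb R^n$ the norm $(n^{-1}\sum_j a_j^2)^{1/2}$. The standard deviation of the entries of a vector is its distance to the line of constant vectors. By the triangle inequality, the standard deviations of two vectors differ by at most the distance between the vectors. For $u\in\mathbb R^p$, apply this to $(u'\bY_j^I)_{j\le n}$ and $(u'\bZ_j^I)_{j\le n}$:
\[
\Bigl|\sqrt{u'\hat\Sigma_n(I)u}-\sqrt{u'S_nu}\Bigr|\le\|u\|\,\varepsilon_n(I).
\]
Hence, almost surely, $u'\hat\Sigma_n(I)u\to u'\Sigma(I)u$ for every $u$. Taking $u=e_i\pm e_l$, where $e_1,\ldots,e_p$ is the standard basis, and subtracting gives $\hat\Sigma_n(I)\to\Sigma(I)$.

Since $\cJ$ is finite, the Proposition applies with probability one. It shows that each of the finitely many subsets in $\cI_d\setminus\tilde\cI_{q,0}$ minimizes $\hat h_n$ for only finitely many $n$. Any $n_0$ beyond all these values of $n$ has the required property.
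\end{proof}

\end{document}
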